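# On the Complexity of Crossing a Two-Way Highway

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated vehicles can use gaps in cross traffic that a traffic light would waste, provided that a controller can find those gaps quickly. Dasler and Mount showed that coordinating such a crossing is NP-complete. They also solved the *one-sided* version, in which highway traffic never changes speed, in $O(kn\log n)$ time for $n$ vehicles and $k$ crossing lanes. We ask whether the factor $k$ is necessary.

Vehicles are unit segments. Vertical vehicles travel north or south at a fixed speed, and horizontal vehicles must cross the entire highway under a speed limit. The answer depends on whether a vehicle has room to stop between two vertical lanes.

We give three results. First, if vertical lanes may be closer than one vehicle length, by any fixed margin, then computing the earliest arrival times requires $(kn)^{1-o(1)}$ time for every $k=n^\gamma$, $0<\gamma\le1$. This assumes that satisfiability of general Boolean formulas cannot be decided exponentially faster than by exhaustive search. Second, if vertical lanes are at least one length apart, the times can be computed in $O(n^{2-1/24}\log n)$ time, and in $O(n\sqrt k\log n)$ time when each crossing lane holds one vehicle. Under the same assumption, the latter bound is optimal up to a factor $n^{o(1)}$. Finally, for decision trees whose tests are linear in at most three inputs, we prove unconditional lower bounds of $\Omega(kn)$ without stopping room and $\Omega(n\sqrt k)$ with it.

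## 1 Introduction

Where minor roads meet a highway, it is natural to let the highway traffic keep its speed and ask the crossing vehicles to adapt. If vehicles report their positions to a controller, each crossing can be planned in advance. All the crossing lanes face the same stream of traffic, so one might hope to analyze that stream once and reuse the work. This paper studies how much of the work can be shared.

Dasler and Mount [10] formalized this setting as the one-sided traffic crossing problem. They solve it in $O(n\log n)$ time when the highway is one-way and each vehicle has its own lane. For a two-way highway they fold the plane along a crossing lane, so that the two streams become one, and then run a plane sweep. The fold differs from lane to lane, so $k$ lanes cost $O(kn\log n)$ time. They regard $k$ as small, but in general this bound is quadratic.

Earlier work on motion among moving objects includes the thick paths of Arkin, Mitchell and Polishchuk [5] and the traveller's problem of Berger and Klein [8]. Later work on coordination along fixed routes treats platoons [9], trains [14] and robots [3], and mainly separates polynomial cases from NP-hard ones. We know of no earlier improvement to the bound for the one-sided problem, and of no earlier lower bound that grows with $k$.

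A lower bound for a polynomial-time problem needs either a restricted model or a hypothesis. Several standard hypotheses were refuted in 2026, among them 3SUM and APSP [4] and the exponential time hypotheses for bounded-width CNF (see [13]). We use none of these. Following Abboud, Hansen, Vassilevska Williams and Williams [2] and Abboud and Bringmann [1], we start from general *formulas*, that is, binary trees of AND and OR gates over literals.

**Hypothesis 1.** *There is no $\varepsilon>0$ for which satisfiability of formulas with $N$ variables and $s$ leaves can be decided in $2^{(1-\varepsilon)N}(N+s)^{O(1)}$ time.*

This follows from its special case for CNF of unbounded width, which is not known to be affected by the new algorithms [12]. A deterministic algorithm refuting it would yield new circuit lower bounds [2].

After defining the problem in Section 2, we show in Section 3 that under Hypothesis 1 the factor $k$ is needed to compute arrival times. The construction works for every lane spacing below one vehicle length. In Section 4 we show that this threshold is exact, by giving subquadratic algorithms for spacing at least one. In Section 5 we prove unconditional bounds in a comparison model. The table omits logarithmic factors from upper bounds and $n^{o(1)}$ factors from lower bounds.

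| Spacing | Crossing lanes | Upper bound | Lower bound under Hypothesis 1 |
|---|---|---|---|
| below 1 | one vehicle each, or shared | $kn$ [10] | $kn$, for arrival times |
| at least 1 | one vehicle each | $n\sqrt k$ | $n\sqrt k$, even for feasibility |
| at least 1 | shared | $\min(kn,\,n^{2-1/24})$ | $n\min(k,\sqrt n)$, even for feasibility |

Two gaps remain, both for $k>\sqrt n$. The last row is not tight in that range. Also, our $kn$ bound for deciding feasibility alone in that range rests on the hardness of $\forall\exists$-quantified formulas, which we do not derive from Hypothesis 1.

## 2 Problem Definition

An instance consists of $n$ vehicles, each an open segment of length 1 whose position is that of its leading point. Every lane is one-way. General position is not assumed.

- **Vertical vehicles** occupy lanes at abscissas $X_1<\dots<X_m$. They travel north or south forever at a common speed $1/\eta$. The *spacing* is the least distance between two of these lanes.
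- **Horizontal vehicles** occupy $k$ lanes. Vehicle $i$ stands at abscissa $p_i^\vdash$ until its start time $t_i^\vdash$. It then moves at a speed between 0 and 1 to its goal $p_i^\dashv$, where it remains. It also has a deadline.

Horizontal lanes do not interact, and westbound lanes can be handled separately by reflection. We therefore assume that all are eastbound, with $p_i^\vdash\le X_1$ and $p_i^\dashv\ge X_m+1$. Within a lane, the starts are at least 1 apart, and so are the goals, in the same order.

The *decision problem* asks whether some collision-free plan meets all deadlines. The *timetable problem* asks for the earliest possible arrival time of each horizontal vehicle, ignoring deadlines. Its output has size $O(n)$. One plan attains all these times at once (Lemma 5), so the timetable settles the decision problem. The algorithm of [10] moves every vehicle as early as possible, and solves both problems in $O(n\log n)$ time per horizontal lane.

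The *phase* of a horizontal vehicle at position $p(t)$ is $t-p(t)$. It never decreases, and it is constant at full speed. Let $\mathrm{in}(X)$ be the phase at the last moment when $p(t)=X$, and let $\mathrm{out}(X)$ be the phase at the first moment when $p(t)=X+1$.

A vertical vehicle in lane $X$ covers the point $(X,Y)$ during a time interval $(X+\lambda,\,X+\lambda+\eta)$. We call $\lambda$ its *level* at height $Y$, and $(\lambda-1,\lambda+\eta)$ its *window*. The vehicle is specified by its level $\alpha$ at height 0, called its *label*:

$$\lambda=\alpha+\eta Y\ \text{ if northbound},\qquad \lambda=\alpha-\eta Y\ \text{ if southbound}.$$

**Lemma 1.** *A horizontal vehicle avoids a vertical vehicle of level $\lambda$ in lane $X$ if and only if $\mathrm{out}(X)\le\lambda-1$ (it passes ahead) or $\mathrm{in}(X)\ge\lambda+\eta$ (it passes behind). Moreover, $\mathrm{out}(X)\le\mathrm{in}(X')$ if $X'\ge X+1$, and $\mathrm{in}(X')\le\mathrm{out}(X)$ if $X'<X+1$.*

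*Proof.* The horizontal vehicle covers the crossing point during $(X+\mathrm{in}(X),\,X+1+\mathrm{out}(X))$. The first claim says that this interval is disjoint from $(X+\lambda,\,X+\lambda+\eta)$. The second holds because the phase never decreases. ∎

The *push* of a vertical vehicle is the map that sends every phase in its window to $\lambda+\eta$ and fixes all other phases. It is nondecreasing.

**Lemma 2.** *Consider a set of vertical vehicles on lanes at least 1 apart. Order them by lane from west to east, and by label within a lane. Let $\Pi$ apply their pushes in this order.*

*(a) A motion that avoids them and has $\mathrm{in}\ge\varphi$ at the first lane has $\mathrm{in}\ge\Pi(\varphi)$ at the last.*

*(b) A lone horizontal vehicle arriving with phase $\varphi$ can avoid them and finish with phase $\Pi(\varphi)$.*

*Proof.* By Lemma 1, $\mathrm{in}(X)$ is fixed by every push of lane $X$. Since pushes are nondecreasing, (a) follows by induction.

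For (b), apply the pushes of one lane in order. Just after the push at level $\lambda$, the phase is either at least $\lambda+\eta$, which remains true, or at most $\lambda-1$, in which case no later push of that lane moves it. Hence the result lies in no window of the lane. The vehicle waits at the lane until it has this phase and then drives on at full speed. It clears the lane by the time it reaches the next one. ∎

All our lower-bound constructions have $\eta=1$. When phases and levels are integers, the push at level $\lambda$ then changes $\lambda$ to $\lambda+1$ and does nothing else.

## 3 Hardness of the One-Sided Problem

We identify bit strings with the integers that they represent. The lower bound follows from this reduction.

**Theorem 1.** *Fix a rational $\sigma\in[1/2,1)$. Let $F(y,z)$ be a formula with $s$ leaves, where $y$ has $a$ bits, $z$ has $b$ bits, and $1\le a\le b$. In $2^b(bs)^{O(1)}$ time one can construct an instance with spacing $\sigma$ and $2^b\le n=O(2^ba^2s^2)$. It has $2^a$ horizontal lanes, each holding one vehicle, and the vehicle in lane $y$ can meet its deadline if and only if $F(y,z)=1$ for some $z$.*

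Two mechanisms are used. The first converts the value of a formula into one unit of delay. The second confines a vehicle to one of many narrow ranges of phases, where the extra unit cannot be absorbed. Each range tests one value of $z$.

Changing the height of a lane slides the northbound stream against the southbound stream, and this displacement encodes $y$. Sliding one set of intervals against another is also the source of hardness in the work of Barequet and Har-Peled [6].

### 3.1 Formula Representation

A *split formula* $G(u,w)$ is a binary AND/OR tree in which each leaf is a predicate of $u$ alone or of $w$ alone. A *gate* is a pair $(\lambda,c)$, where $\lambda$ is an integer *offset* and $c$ is such a predicate. It increments a counter if the counter equals $\lambda$ and $c$ holds. A *program* is a sequence of gates. The next lemma adapts the known simulation of formulas by order-preserving branching programs (see [7]).

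**Lemma 3.** *For every split formula $G$ with $s$ leaves, there are an integer $0\le L<s$ and a program of at most $s^2$ gates, with offsets in $[0,L]$, that takes the counter from $0$ to $L+G(u,w)$.*

*Proof.* A leaf $c$ is the gate $(0,c)$, with $L=0$. Suppose that $G_1,G_2$ have $s_1,s_2$ leaves and programs $P_1,P_2$ with parameters $L_1,L_2$. A *ramp* from $i$ to $j$ consists of always-true gates with offsets $i,i+1,\dots,j-1$. It takes $i$ to $j$, and it fixes all values below $i$ or at least $j$.

For $G_1\wedge G_2$, put $L=L_1+L_2+1$. Run $P_1$, then $P_2$ with its offsets raised by $L_1+1$, and then a ramp from $L_1$ to $L$. If $G_1=0$, the counter stays at $L_1$ until the ramp takes it to $L$. If $G_1=1$, the second program takes it to $L+G_2$, which the ramp fixes.

For $G_1\vee G_2$, put $L=L_1+L_2$. Run $P_1$, then a ramp from $L_1+1$ to $L+1$, and then $P_2$ with its offsets raised by $L_1$. If $G_1=1$, the ramp takes the counter to $L+1$, above all remaining offsets. If $G_1=0$, the second program takes it from $L_1$ to $L+G_2$.

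In both cases $L<s$, and there are at most $s_1^2+s_2^2+s_2\le s^2$ gates. ∎

For example, $c_1(u)\wedge c_2(w)$ becomes $(0,c_1),(1,c_2),(0,\mathrm{true})$. The counter ends at 2 if both predicates hold, and at 1 otherwise.

### 3.2 Walls

For a given horizontal lane, a *wall at level $\lambda$* consists of one vehicle of level $\lambda$ in every vertical lane.

**Lemma 4.** *If consecutive vertical lanes are less than 1 apart, a collision-free motion passes either ahead of every vehicle of a wall or behind every one.*

*Proof.* Otherwise it passes ahead in some lane $X$ and behind in an adjacent lane $X'$. Lemma 1 then gives $\lambda+\eta\le\mathrm{in}(X')\le\mathrm{out}(X)\le\lambda-1$, a contradiction. ∎

### 3.3 The Complete System

*Proof of Theorem 1.* Put $Z=2^b$ and

$$G(z,w)=\neg F\big((w-z)\bmod 2^a,\ z\big).$$

Bit $i$ of $w-z$ is $w_i\oplus z_i\oplus\beta_i$, where the borrow satisfies $\beta_0=0$ and

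$$\beta_{i+1}=(\neg w_i\wedge z_i)\vee\big((\neg w_i\vee z_i)\wedge\beta_i\big).$$

Each of these $a$ bits thus has a formula with $O(a)$ leaves. After negations are moved to the leaves, $G$ is a split formula with $O(as)$ leaves. Let $(\lambda_1,c_1),\dots,(\lambda_g,c_g)$ be its program, with parameter $L$, and put $M=L+2$.

Create vertical lanes at $\sigma,2\sigma,\dots,(2g-1)\sigma$. Gate $j$ owns the lane at $(2j-1)\sigma$. That lane is southbound if $c_j$ depends on $w$, and all other lanes are northbound. Place the following vehicles.

- **Gate vehicles.** For each gate $j$ and each $0\le u<2Z$ with $c_j(u)$ true, put a vehicle with label $Mu+\lambda_j$ in the lane of gate $j$.
- **Wall vehicles.** In every vertical lane, put a vehicle with label $Mu-1$ for each $1\le u\le2Z$.
- **Horizontal vehicles.** For $0\le y<2^a$, lane $y$ has height $Y=My/2$. Its vehicle starts at abscissa 0 at time $Y$, with goal $2g$ and deadline $2g+Y+MZ-1$.

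The labels in each vertical lane are distinct integers, so its vehicles are disjoint. The size and construction time are as claimed.

Fix $y$, and subtract $Y$ from all phases and levels. The horizontal vehicle now starts with phase 0, and it is on time exactly when its final phase is at most $MZ-1$. A vehicle with label $\alpha$ has level $\alpha$ if northbound and $\alpha-My$ if southbound.

In particular, there are walls at levels $Mz-1$ for $1\le z\le Z$. For $0\le z<Z$, call $[Mz,Mz+L]$ *corridor $z$*. The only vehicles whose levels lie in this corridor are the northbound gate vehicles with $u=z$ and the southbound gate vehicles with $u=z+y$. Their lanes are at least $2\sigma\ge1$ apart, and their pushes take $Mz$ to

$$Mz+L+G(z,z+y)=Mz+L+1-F(y,z).\tag{1}$$

Suppose that $F(y,z)=1$. The vehicle waits until its phase is $Mz$ and then moves as in Lemma 2(b). By (1) its phase stays in corridor $z$. Every other vertical vehicle has an integer level outside the corridor, and is avoided by Lemma 1. The final phase is $Mz+L\le MZ-2$, so the vehicle is on time.

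Conversely, suppose that the vehicle is on time. Then it does not pass behind the wall at $MZ-1$. Let $z\ge0$ be least such that it passes ahead of the wall at $M(z+1)-1$. By Lemma 4, it has $\mathrm{in}\ge Mz$ at the first lane and $\mathrm{out}\le M(z+1)-2=Mz+L$ at the last. Lemma 2(a) and (1) now force $F(y,z)=1$. ∎

### 3.4 Analysis of the Reduction

**Corollary 1.** *Fix $\sigma<1$, $0<\gamma\le1$ and $0<\varepsilon<\gamma$. Consider instances with spacing at least $\sigma$ and with $k\le n^\gamma$ horizontal lanes of one vehicle each.*

*(a) Under Hypothesis 1, their timetables cannot be computed in $O(n^{1+\gamma-\varepsilon})$ time.*

*(b) A decision algorithm with that running time would evaluate $\forall y\,\exists z\,F(y,z)$ in $2^{(1-\varepsilon/(1+\gamma))N}(N+s)^{O(1)}$ time, whenever $F$ has $s$ leaves and $N$ variables, of which $\lfloor\gamma N/(1+\gamma)\rfloor$ are universal.*

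*Proof.* Increase $\sigma$ if necessary to a rational number in $[1/2,1)$. Apply Theorem 1 with $a=\lfloor\gamma N/(1+\gamma)\rfloor$ and $b=N-a$. Then $k\le2^{\gamma b}\le n^\gamma$. Since $b\le N/(1+\gamma)+1$, constructing and solving the instance takes

$$2^{b(1+\gamma-\varepsilon)}(N+s)^{O(1)}\le 2^{(1-\varepsilon/(1+\gamma))N}(N+s)^{O(1)}$$

time. The formula is satisfiable exactly when some vehicle can be on time. The quantified formula is true exactly when all of them can. ∎

## 4 A Solution for Highways with Stopping Room

Walls fail as soon as a vehicle fits between two lanes. Throughout this section the spacing is at least 1. We begin with one vehicle per horizontal lane, then allow shared lanes, and finally prove lower bounds for both cases.

### 4.1 One Vehicle per Lane

**Theorem 2.** *If the spacing is at least 1 and each horizontal lane holds one vehicle, the timetable can be computed in $O(n\sqrt k\log n)$ time.*

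*Proof.* By Lemma 2, it suffices to apply $\Pi$ to the starting phase in each horizontal lane. The pushes depend on the height $Y$, but their order does not. Sort the horizontal lanes by height, and cut the sequence of pushes into $O(n/\sqrt k)$ consecutive groups of size at most $r=\lceil\sqrt k\rceil$. We show how to apply one group to all $k$ current phases in $O(k\log n)$ time.

Number the pushes of the group in order. For a height $Y$, define a forest on them: the parent of $i$ is the least $j>i$, if any, such that

$$\lambda_j-1<\lambda_i+\eta<\lambda_j+\eta.\tag{2}$$

If push $i$ moves the phase, then its parent is the next push to do so. Thus, given a phase $\varphi$, we find the first push whose window contains it, find the root $j$ of that push's tree, and return $\lambda_j+\eta$. If no window contains $\varphi$, we return $\varphi$.

A northbound window contains $\varphi$ exactly when $\varphi-\eta Y\in(\alpha-1,\alpha+\eta)$. These intervals do not depend on $Y$. Sort their endpoints, and record the first covering push for each endpoint and each gap between endpoints, in $O(r^2)$ time. Do the same for southbound windows and $\varphi+\eta Y$. The first push is then found by two binary searches.

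To find roots, visit the horizontal lanes in order of height. Since $\lambda_i-\lambda_j$ is an affine function of $Y$, each pair $(i,j)$ satisfies (2) on a contiguous range of lanes, which we locate by binary search. For each $i$, keep the currently valid indices $j$ in a search tree, whose minimum is the parent of $i$.

Every pair is inserted and deleted at most once, so there are $O(r^2)$ changes of parent. No change creates a cycle, since parents have larger indices. The dynamic trees of Sleator and Tarjan [15] support link, cut and root operations in $O(\log n)$ amortized time. The group therefore costs $O((r^2+k)\log n)=O(k\log n)$. ∎

### 4.2 Shared Lanes

A waiting vehicle now holds up its followers, and the queue may reach back over earlier vertical lanes. We record these effects in a form related to the uppermost-path method of [5].

Number the vehicles of one horizontal lane from front to back. A *mark* $(i,x,\varphi)$ is the assertion $p_i(x+\varphi)\le x$. We call $x$ its abscissa and $\varphi$ its phase. Marks are derived by three rules.

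- **Start:** derive $(i,\,p_i^\vdash,\,t_i^\vdash-p_i^\vdash)$.
- **Follow:** from $(i,x,\varphi)$ derive $(i+1,\,x-1,\,\varphi+1)$.
- **Yield:** from $(i,x,\varphi)$ derive $(i,\,X,\,\lambda+\eta)$, for any vertical vehicle of level $\lambda$ in lane $X$ such that $x<X+1$ and $\varphi>\lambda-1$.

**Lemma 5.** *For any spacing, the earliest arrival time of vehicle $i$ is $p_i^\dashv$ plus the largest phase of a derivable mark for $i$. One plan attains all these times.*

*Proof.* Every collision-free plan satisfies every derivable mark. This is clear for Start and Follow. For Yield, the premise gives $\mathrm{out}(X)\ge\varphi>\lambda-1$, so the vehicle must pass behind. All marks lie west of the goals, and the lower bound on the arrival time follows from the speed limit.

Conversely, there are finitely many derivable marks. Define

$$p_i(t)=\min\Big\{p_i^\dashv,\ \min_{(i,x,\varphi)\text{ derivable}}\max(x,\,t-\varphi)\Big\}.$$

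This motion has speed between 0 and 1 and arrives at the stated time. By induction every mark for $i$ has $x\ge p_i^\vdash$, so the motion starts correctly. Follow gives $p_{i+1}(t)\le p_i(t)-1$.

If vehicle $i$ does not pass ahead of some vertical vehicle, then $p_i(X+\lambda)<X+1$. Hence some mark for $i$ has $x<X+1$ and $\varphi>\lambda-1$, and Yield makes the vehicle pass behind. ∎

Suppose that the lane has at most $Q$ vehicles. Let $\Phi_i(j)$ be the largest phase of a mark for $i$ that is derivable using only vertical lanes $1,\dots,j$. The values $\Phi_i(0)$ are found by a scan from front to back, and we want $\Phi_i(m)$.

A *block* $B$ is a range of vertical lanes $j+1,\dots,j'$. Its *support* consists of the block and the $Q$ preceding lanes, or all preceding lanes if there are fewer. For $0\le d<Q$, let $T_B(\varphi,d)$ be the largest phase derivable from a mark with abscissa $X_{j+1}$ and phase $\varphi$, using exactly $d$ Follow steps and only lanes of the support. This function depends on the horizontal lane only through its height.

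**Lemma 6.** $\displaystyle\Phi_i(j')=\max_{h\le i}\,T_B\big(\Phi_h(j),\,i-h\big).$

*Proof.* Decreasing a mark's abscissa or increasing its phase preserves every derivation from it and cannot lower the final phase. The mark attaining $\Phi_h(j)$ has abscissa at most $X_{j+1}$. This proves "$\ge$".

Now take a derivation attaining $\Phi_i(j')$. If it uses no lane of $B$, its phase is at most $\Phi_i(j)\le T_B(\Phi_i(j),0)$. Otherwise, consider its first Yield in $B$, made by some vehicle $h$. That step also applies to $(h,X_{j+1},\Phi_h(j))$, so it remains to show that all later steps stay in the support.

After a Yield at $X$ and $d$ Follow steps, the next Yield is at some $X'>X-d-1$. Since the spacing is at least 1, this is at most $d$ lanes to the west. There are fewer than $Q$ Follow steps in all, which proves "$\le$". ∎

**Theorem 3.** *If the spacing is at least 1, the timetable can be computed in $O(n^{2-1/24}\log n)$ time, however the vehicles share lanes.*

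*Proof.* Put $Q=\lceil n^{1/24}\rceil$ and $R=Q^5$. At most $n/Q$ horizontal lanes have more than $Q$ vehicles. The algorithm of [10] handles them in $O((n^2/Q)\log n)$ time. For the others, we partition the highway into blocks and apply Lemma 6 from west to east. Each vehicle makes one *query* per block, asking for $T_B(\varphi,d)$ for all $d<Q$.

*Direct evaluation.* For each vertical lane, precompute the components of the union of its windows. A change of height only translates them. Suppose that the support has $\ell$ lanes. For $d=0,1,\dots$ in turn, scan these lanes from west to east, maintaining the largest phase $\psi$ of a current mark with abscissa below $X+1$.

Repeated Yields at $X$ reach exactly as far as the upper end of the last component that begins below $\psi$. We find this component by binary search and, if it exists, add the corresponding mark. Because of the spacing, the new mark enables no Yield farther west for the same $d$. After the scan we report the largest phase and apply Follow to all current marks. There are $O(Q\ell)$ marks, so a query costs $O(Q^2\ell\log n)$.

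*Reusing answers.* Suppose that the support contains at most $r$ vehicles. Which derivations are valid, and which is best, depends only on comparisons among quantities $\varphi+d$, $\lambda-1$ and $\lambda+\eta+d$, where $0\le d<Q$. In the $(Y,\varphi)$-plane, the outcomes change only on $O(r^2Q)$ lines $Y=\text{const}$ and $O(rQ)$ lines $\varphi\pm\eta Y=\text{const}$.

These lines form an arrangement with $O(r^3Q^2)$ vertices, edges and cells, and three binary searches identify the one containing a query. We evaluate the first query in each directly, and store its $Q$ answers as expressions of the above forms. Later queries there cost $O(Q+\log n)$ each. The total for the block is $O((r^4Q^4+nQ)\log n)$.

*Choosing the blocks.* Call a vertical lane *heavy* if it has more than $R$ vehicles. Each heavy lane, and each of the $Q$ lanes following one, forms a block by itself. There are $O(Qn/R)$ such blocks. Direct evaluation with $\ell\le Q+1$ costs $O((n^2Q^4/R)\log n)$ for all of them.

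The remaining lanes form at most $n/R+1$ runs. Cut these greedily into $O(n/R)$ blocks of at most $2R$ vehicles each. Their supports contain no heavy lane, so $r\le(Q+2)R$. Reusing answers, they cost $O((nQ^8R^3+n^2Q/R)\log n)$ in all. Every term is $O(n^{2-1/24}\log n)$. ∎

### 4.3 Limits on Further Improvement

**Theorem 4.** *Assume Hypothesis 1 and let $\varepsilon>0$. For spacing at least 1, the decision problem cannot be solved*

*(a) in $O(n^{1+\gamma/2-\varepsilon})$ time when $k\le n^\gamma$ and each horizontal lane holds one vehicle, for any $0<\gamma\le1$;*

*(b) in $O(n^{1+\gamma-\varepsilon})$ time when $k\le n^\gamma$ and lanes may be shared, for any $0<\gamma\le1/2$.*

*Proof.* Split the variables of a formula $F$ into strings $i$ and $j$ of $a$ bits each and a string $e$ of $c\ge a$ bits. Apply Lemma 3 to $G(i,j)=\bigvee_eF(i,j,e)$, adding the disjuncts one at a time as second operands. Each adds at most $s^2+s$ gates, so the program has $O(2^cs^2)$ gates. Let $L$ be its parameter and put $M=L+2$. Put $\rho=2^a$ for (a) and $\rho=1$ for (b).

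Give the gates vertical lanes at $1,2,3,\dots$. A gate with offset $\lambda$ whose predicate reads $j$ receives southbound vehicles with labels $M\rho j+\lambda$, for those $j$ that satisfy it. Every other gate receives northbound vehicles with labels $Mi+\lambda$ in the same way.

For each pair $(i,j)$, place a horizontal vehicle at height $M(\rho j-i)/2$. It starts at time 0 from abscissa $-\varphi_0$, where $\varphi_0=M(\rho j+i)/2$. All these vehicles travel the same distance $D$, long enough to clear the highway, and have deadline $D+L$.

For vehicle $(i,j)$, the vertical vehicles created for $i$ and for $j$ have levels $\varphi_0+\lambda$. All other levels lie outside $[\varphi_0,\varphi_0+L+1]$. By Lemmas 2 and 3, its earliest arrival when alone is $D+L+G(i,j)$.

These individual motions are compatible. Two vehicles in one lane have starts and goals at least $M$ apart, and neither waits more than $M-1$ before arriving. The instance is therefore feasible exactly when $F$ is unsatisfiable.

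We have $n=O(2^{a+c}s^2)$. In (a) all heights are distinct and $k=4^a$. In (b) we have $k<2^{a+1}$. Put $\theta=\gamma/2$ in (a) and $\theta=\gamma$ in (b), and choose $a=\lfloor\theta N/(1+\theta)\rfloor$ and $c=N-2a$. Since $\theta\le1/2$, we have $c\ge a$.

Adding $O(2^{a+c})$ vertical vehicles that arrive after all deadlines ensures $k\le n^\gamma$. We may assume $\varepsilon<\theta$. An $O(n^{1+\theta-\varepsilon})$ algorithm would then decide satisfiability in $2^{(1-\varepsilon/(1+\theta))N}(N+s)^{O(1)}$ time. ∎

## 5 Traffic Crossing in the Comparison Setting

We now replace Hypothesis 1 by a restriction on the algorithm. Treat the labels of the vertical vehicles and the heights of the horizontal lanes as real unknowns, and fix all other data. A *3-linear decision tree* is a finite tree that branches on the signs of affine functions of at most three unknowns.

Such a tree can compare any two levels in one horizontal lane, up to a known constant. The model thus contains both the plane sweep of [10] and the algorithm of Theorem 2.

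### 5.1 The Adversary

We use the perturbation method of Erickson [11], in the following form.

**Lemma 7.** *Let a yes/no question depend on a vector of unknowns ranging over a neighborhood of 0. Let $\mathcal F$ be a finite set of pairwise non-proportional linear forms. Suppose that the answer is no when all of them are negative, and yes when one is positive. Let $U$ be their common zero set. Suppose that there are vectors $v_0$ and $v_f$, for $f\in\mathcal F$, such that*

1. *$f(v_0)<0<f(v_f)$, and*
2. *every linear form in at most three unknowns that vanishes on $U$, other than a multiple of $f$, has the same sign at $v_0$ and $v_f$.*

*Then every 3-linear decision tree for the question has depth at least $|\mathcal F|$.*

*Proof.* The tree has finitely many tests. Choose $u\in U$ near 0 at which only those tests vanish that vanish on all of $U$. Such tests are linear forms, since $0\in U$. For small $\delta>0$, every other test has the same sign at $u+\delta v_0$ and $u+\delta v_f$ as at $u$.

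By condition 2, only a multiple of $f$ can distinguish these two inputs. By condition 1, their answers differ. Hence the path followed by $u+\delta v_0$ tests a nonzero multiple of every $f\in\mathcal F$. ∎

### 5.2 Two Families of Instances

Below, the unknowns $A,B,C$ are small perturbations of the labels and heights.

**Lemma 8.** *Let $0<\sigma<1$ and $1\le k\le Z$. There is a family of instances with two vertical lanes at distance $\sigma$, with $k$ horizontal lanes of one vehicle each, and with $n\le4Z$, on which deciding whether some vehicle can be on time requires depth $kZ$.*

*Proof.* Use northbound labels $3z-1-A_z$ for $1\le z\le Z$ and southbound labels $3w+1+B_w$ for $1\le w<Z+k$. Use heights $(3y-C_y)/2$ for $0\le y<k$. Choose the start time and deadline in lane $y$ so that the permitted phases are $3y/2+[2,\,3Z+1]$.

By Lemma 1, the value of $\mathrm{in}$ at the eastern vertical lane lies between $\mathrm{in}$ and $\mathrm{out}$ at both vertical lanes. It therefore avoids every window. Conversely, a phase that avoids every window permits a crossing at full speed.

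Relative to $3y/2$, the windows are small perturbations of intervals $(3z-2,3z)$ and $(3z,3z+2)$. They cover all permitted phases, except possibly near the points $3z$ with $1\le z\le Z$. There, the northbound window ends at $3z-A_z-C_y/2$ and the southbound window begins at $3z+B_{z+y}+C_y/2$. So the answer is yes exactly when one of the $kZ$ forms $A_z+B_{z+y}+C_y$ is nonnegative. Let $\mathcal F$ consist of these forms.

For all real $\mu,\nu,\tau$, the space $U$ contains

$$A_z=\mu+\tau z,\qquad C_y=\nu+\tau y,\qquad B_w=-\mu-\nu-\tau w.$$

Hence a form vanishing on $U$ has the same coefficient sum in each of the three families of unknowns. Suppose that it is nonzero and has at most three unknowns.

- If the common sum is nonzero, the form has one unknown from each family. Varying $\tau$ shows that it is a multiple of a member of $\mathcal F$.
- If the common sum is zero, the form involves only one family. It then vanishes whenever that family is an affine function of its index.

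Let $v_0$ be given by $A_z=-z^2$, $C_y=-y^2$ and $B_w=-1/2$. For the form $f$ indexed by $(z_0,y_0)$, let $v_f$ be given by $A_z=-(z-z_0)^2$, $C_y=-(y-y_0)^2$ and $B_w=1/2$. All members of $\mathcal F$ are negative at $v_0$. At $v_f$, the form $f$ is positive and the others are negative. Finally, $v_f-v_0$ is affine in each family, so forms of the second kind agree on the two vectors. Lemma 7 applies. ∎

**Lemma 9.** *Let $1\le K\le E$. There is a family of instances with spacing 1, with $k=K^2$ horizontal lanes of one vehicle each, and with $n\le3KE$, on which the decision problem requires depth $K^2E$.*

*Proof.* Put $M=E+5$, and let $0\le i,j<K$ and $1\le e\le E$. The lane at $2e-1$ is northbound, with labels $Mi+e-1+A_{ie}$. The lane at $2e$ is southbound, with labels $MKj+e+1-B_{je}$. Vehicle $(i,j)$ has height $(M(Kj-i)+C_{ij})/2$ and starting phase $M(Kj+i)/2$. Its deadline lets its phase grow by $E+1$.

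Measure phases from the starting phase, and apply Lemma 2. In the $e$th pair of lanes, the only relevant windows are small perturbations of $(e-2,e)$ and $(e,e+2)$. A phase near $e-1$ is pushed to $e+A_{ie}+C_{ij}/2$. It is pushed again, to about $e+2$, exactly when

$$A_{ie}+B_{je}+C_{ij}>0.$$

Once this has happened, every later southbound lane pushes it one unit further, and it ends near $E+2$. If this never happens, it ends near $E$. So the instance is infeasible exactly when one of these $K^2E$ forms is positive. Let $\mathcal F$ consist of them.

View the unknowns as the edges of a complete tripartite graph on the indices $i$, $j$ and $e$. The members of $\mathcal F$ are its triangles. For all real numbers $\mu_i,\nu_j,\tau_e$, the space $U$ contains

$$A_{ie}=\mu_i-\tau_e,\qquad B_{je}=\tau_e-\nu_j,\qquad C_{ij}=\nu_j-\mu_i.$$

The coefficients of a form vanishing on $U$ therefore form a circulation. A nonzero circulation on at most three edges is a multiple of a triangle.

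Let $v_0$ be $-1$ on all edges. Let $v_f$ be $+1$ on the edges of $f$ and $-1$ elsewhere. Two distinct triangles share at most one edge, so every triangle other than $f$ is negative at $v_f$. Lemma 7 applies. ∎

In Lemma 8 we have $kZ\ge kn/4$, and in Lemma 9 we have $K^2E\ge n\sqrt k/3$. Together with the two algorithms, this gives the main result of the section.

**Theorem 5.** *Consider 3-linear decision trees and instances with one vehicle per horizontal lane. For spacing below 1, deciding whether some vehicle can be on time requires $\Omega(kn)$ tests, even with two vertical lanes. For spacing at least 1, deciding whether all can be on time requires $\Omega(n\sqrt k)$ tests. Both bounds are tight within a factor of $O(\log n)$.*
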